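# The Price of a Third Payoff Value in Associative Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Strehl, Mesterharm, Littman and Hirsh solve associative bandit problems with three parallel calls per arm to a classification algorithm, assuming that each arm has two payoff probabilities. We determine how far this extends. Let each of $k\ge2$ arms have at most $L$ payoff probabilities, with all upper level sets in the hypothesis class. Let the learner access the class only through classification calls made in $r$ rounds. For each fixed $r$, all $L\ge r+2$ and all sufficiently small $L\epsilon$, we show that finding an $\epsilon$-optimal policy takes $\Theta(kL^{1-1/r}\epsilon^{-1/r})$ calls in the worst case. With $L-1$ or more rounds, the number drops to $\Theta(kL)$. In particular, a third payoff value raises the cost of a one-round reduction from one call per arm to $\Theta(1/\epsilon)$. The lower bounds allow exact empirical risk minimization with arbitrary weights, unlimited computation, and any number of trials that is independent of the size of the input space.

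## 1. Introduction

A reduction solves a new learning problem by running an existing classification algorithm. In doing so, it spends three resources:

- **Experience**: It gathers data by acting in the environment.
- **Calls**: It trains classifiers on data sets of its own design.
- **Rounds**: It waits for some classifiers before designing the data sets for others.

Strehl et al. (2006) give a reduction for associative bandit problems that is frugal in all three. It uses polynomial experience, three calls per arm, and one round. They contrast it with Probing (Langford & Zadrozny, 2005), which estimates general conditional probabilities by training one classifier for each threshold on a fine grid. They attribute the saving to their assumption that an arm has only two payoff probabilities.

One might expect any bounded number of payoff probabilities to permit a bounded number of calls. We show that this holds exactly when the reduction has enough rounds. With $L$ values per arm, $L-1$ rounds make the number of calls independent of the accuracy $\epsilon$. With any fixed $r\le L-2$, that number grows as $\epsilon^{-1/r}$. Thus, already for three values, no one-round black-box reduction improves on a grid of thresholds by more than a constant factor.

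Section 2 defines the problem and states the results. Section 3 constructs a hard instance, and Section 4 proves the lower bounds. Section 5 gives matching reductions, and Section 6 concludes.

## 2. The $L$-Level Associative Bandit Problem

Write $[S]$ for the indicator of a statement $S$. An instance consists of an input space $X$, a distribution $D$ on $X$, a class $H$ of Boolean functions containing the two constants, and $k\ge2$ arms. Arm $i$ has an unknown payoff function $f_i:X\to[0,1]$. This function takes at most $L$ values, and $[f_i>\theta]\in H$ for every $\theta$. When $L=2$ and $H$ is closed under complementation, this is the problem of Kaelbling (1994) as formalized by Strehl et al. (2006).

In each trial the learner sees $x\sim D$, selects an arm $i$, and receives a Boolean payoff with mean $f_i(x)$. It eventually outputs a policy $\pi:X\to\{1,\dots,k\}$. The *loss* of $\pi$ is
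$$E_{x\sim D}\Big(\max_i f_i(x)-f_{\pi(x)}(x)\Big),$$
and $\pi$ is *$\epsilon$-optimal* if its loss is at most $\epsilon$.

A *call* is a finitely supported weight vector $w\in\mathbb R^X$. Its answer is a hypothesis $h\in H$ maximizing the *score* $\sum_xw_xh(x)$. Empirical risk minimization on any relabeled, reweighted or resampled data set is one call. The returned hypothesis may be evaluated anywhere at no cost. Let $\dim(H)$ denote VC dimension.

**Definition 1** *An **$(r,Q)$-reduction** for $(k,L,\epsilon)$ is a randomized learner that is given $X$ and a bound $d\ge\dim(H)$, and otherwise accesses $H$ only through calls. It makes at most $Q$ calls in at most $r$ rounds, submitting all calls of a round before seeing their answers. It may perform trials adaptively at any time, up to some finite bound $m(k,L,\epsilon,d)$. For every instance and every rule for breaking ties among maximizers, it must output an $\epsilon$-optimal policy with probability at least $1/2$.*

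Neither the function $m$ nor the learner's computation is restricted. Our main result is the following.

**Theorem 1** *Let $r\ge1$, $L\ge r+2$ and $\epsilon\le2^{-11r-10}/L$. Every $(r,Q)$-reduction satisfies*
$$Q\ge 2^{-O(r)}\,k\,L^{1-1/r}\epsilon^{-1/r}.$$
*This holds even if $D$ is known to be uniform and $\dim(H)=O_r(\log(kL/\epsilon))$.*

A simpler bound holds however many rounds are used.

**Theorem 2** *If $L\ge2$ and $\epsilon<1/(80L)$, every $(r,Q)$-reduction satisfies $Q\ge kL/18$.*

The matching upper bounds do not need exact maximization. An *efficient agnostic learner* returns, with probability $1-\delta$, a classifier whose error is within $\alpha$ of the best in $H$. It uses a number of examples polynomial in $1/\alpha$, $1/\delta$ and $\dim(H)$, and its output need not lie in $H$. Empirical risk minimization is such a learner under the usual measurability conditions.

**Theorem 3** *Let $L\ge2$ and $\epsilon\le1/L$. Using any efficient agnostic learner, an $\epsilon$-optimal policy can be found with probability $1-\delta$*

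*(a) in $r$ rounds with $O(rkL^{1-1/r}\epsilon^{-1/r})$ calls, for any $r\ge1$;*

*(b) in $L-1$ rounds with at most $k(2L-1)$ calls, and at most $k$ calls if $L=2$.*

*In both cases the number of trials is polynomial in $r,k,L,1/\epsilon,1/\delta$ and $\dim(H)$.*

The lower bounds also apply to prediction. Acting greedily on estimates $\hat f_i$ has loss at most $\sum_iE|\hat f_i-f_i|$. Taking $k=2$ and $r=1$, estimating one three-valued payoff function to mean absolute error $\epsilon$, with probability $3/4$, needs $\Omega(1/\epsilon)$ calls in one round.

### 2.1. Related Work

The closest results are the three-call reduction of Strehl et al. (2006) and Probing. Both use the reduction of cost-sensitive classification to ordinary classification (Zadrozny et al., 2003). For two-valued prediction, Rohatgi and Foster (2025) show that a learner tolerating random classification noise is enough. We know of no earlier lower bound relating calls, rounds and the number of payoff values.

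Our upper bounds adapt known ideas. Theorem 3(a) refines the Probing grid in stages. Theorem 3(b) is a sampled version of the method of Eisner and Severance (1976) for finding the breakpoints of a parametric problem. Threshold problems are used similarly in isotonic regression (Hochbaum & Queyranne, 2003). Daskalakis et al. (2016) prove lower bounds for approximating convex curves by sequential weighted-sum calls. A call in their model is a single number, whereas here it assigns a separate weight to every input.

Lower bounds for learners with optimization oracles are known in online learning (Hazan & Koren, 2016; Attias et al., 2026) and multicalibration (Okoroafor, 2026). These concern time, regret or sample size and do not restrict rounds. Karbasi and Larsen (2024) relate calls to rounds for boosting, where the oracle is a weak learner and need not return a best hypothesis.

Our proof borrows three devices. Revealing one layer of an instance per round is standard in parallel optimization (Nemirovski, 1994; Balkanski & Singer, 2018). Karbasi and Larsen answer calls with random hypotheses. Separating a weight vector into its largest entries and a tail follows the analysis of threshold functions by Servedio (2007).

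## 3. The Hard Instance

We arrange the payoff values in nested clusters. The mean of a cluster says nothing about where its next subcluster lies, so a learner can easily remove one value per round but must search to remove two.

Exact maximization creates two difficulties. It may expose a subcluster through sampling noise, and one call may search many clusters simultaneously. We therefore add hypotheses that outscore the informative ones.

Assume the conditions of Theorem 1 and set
$$\ell=\Big\lfloor\frac L{r+2}\Big\rfloor,\quad n=\ell\Big\lfloor\frac k2\Big\rfloor,\quad q=\frac{(640L\epsilon)^{-1/r}}{16},\quad \omega_t=\frac1{20\ell q^{t-1}},\quad \beta=\frac1{16r},\quad b=3^r.$$
Then $q\ge128$ and $n\ge kL/(6(r+2))$. It suffices to rule out reductions with
$$Q\le\frac{nq}{2^{13}\,r\,b}.\tag{1}$$

### 3.1. The Payoff Functions

Let $X$ consist of $n$ *blocks* of $W$ points each, with $D$ uniform. We choose $W$ last. Group the arms into $\lfloor k/2\rfloor$ pairs and assign each pair $\ell$ blocks, numbered $1,\dots,\ell$. Blocks are generated independently as follows.

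In a block numbered $i$, put $c_0=1/4+(i-1/2)/(2\ell)$. Draw $\xi_1,\dots,\xi_r$ independently, each equal to $3$ with probability $\beta$ and otherwise uniform on $[1,2]$. Put $\xi_{r+1}=1$. For $1\le t\le r+1$ define
$$a_t=c_{t-1}-\omega_t,\qquad c_t=c_{t-1}+\xi_t\omega_t,\qquad \lambda_t=\frac1{1+\xi_t}\in\Big[\frac14,\frac12\Big].$$

Each of the block's two arms has a *chain* $A_0\supseteq\dots\supseteq A_{r+1}$. The set $A_0$ is the block, and $A_t$ retains each point of $A_{t-1}$ independently with probability $\lambda_t$. The two chains share the $\xi$'s and are otherwise independent. An arm's payoff function $f$ equals $a_t$ on $B_t:=A_{t-1}\setminus A_t$ and equals $c_{r+1}$ on $A_{r+1}$.

These $r+2$ values satisfy $a_1<\dots<a_{r+1}<c_{r+1}$. We also have $\lambda_tc_t+(1-\lambda_t)a_t=c_{t-1}$ and $3\sum_{j>t}\omega_j\le4\omega_{t+1}$. Hence, for $0\le t\le r$ and every value of the $\xi$'s,
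$$E\big(f(x)\mid x\in A_t\big)=c_t,\qquad |f-c_t|\le4\omega_{t+1}\ \text{ on }A_t.\tag{2}$$
In particular, the values of a pair's different blocks lie in disjoint subintervals of $[1/4,3/4]$.

Let $a_*$ be the value $a_1$ of a block numbered 1. It is not random, and it is the smallest value used. Every arm pays $a_*$ outside its own blocks, and an unpaired arm pays $a_*$ everywhere. Each arm thus has at most $\ell(r+2)\le L$ values.

### 3.2. The Hypothesis Class

Each chain has a *library* $\mathcal Z_t$ of Boolean functions on its block for every $1\le t\le r+1$. The library contains the two constants, $N_t$ random functions, and their complements. All values of the random functions are independent Bernoulli$(\gamma_t)$ variables. We take $N_{r+1}=0$.

A *piece of depth $t$* of the chain is a function on the block that

- is constant on each of $B_1,\dots,B_{t-1}$,
- agrees with a member of $\mathcal Z_t$ on $B_t$, and
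- agrees with a possibly different member of $\mathcal Z_t$ on $A_t$.

Its *cost* is $3^t$. We identify pieces by their choices of constants and library indices, so a chain has $2^{t-1}(2N_t+2)^2$ pieces of depth $t$.

A *background* is the indicator of the empty set, or of the union of blocks $i,\dots,\ell$ of one pair, or the complement of such an indicator. A *description* specifies a background and overwrites some blocks with one piece each, at total cost at most $3^{r+1}$. It therefore contains at most $b$ pieces.

Let $H$ be the set of functions having descriptions. It is closed under complementation. It contains every $[f_i>\theta]$, since each is a background with at most one piece of depth $r+1$. The oracle answers a call with a description of maximum score, breaking ties first by least cost and then by a fixed order.

It remains to choose the parameters. Put
$$\rho=4^{-r-1},\qquad \gamma_{r+1}=\tfrac12,\qquad \gamma_t=\rho\gamma_{t+1}/3,\qquad \eta=1/(32n^2q).$$
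For $t=r,\dots,1$, let $M_t$ be the number of pieces of a chain with depth greater than $t$, and set
$$K_t=\Big\lceil\sqrt{\ln(3(M_t+2)/\eta)}\Big\rceil,\quad s_t=\big\lceil(6000K_t/\gamma_t)^2\big\rceil,\quad N_t=\big\lceil K_t^2(64/\gamma_t)^{2s_t+1}\big\rceil.$$
By downward induction, $\ln N_t=O_r(\ln(1/\eta))$. There are at most $2(n+1)$ backgrounds, so
$$\dim(H)\le\log_2|H|\le d$$
for a number $d=O_r(\log(kL/\epsilon))$ that does not depend on $W$. We give the reduction this $d$. Its trial bound $m$ then stays fixed as $W\to\infty$.

## 4. The Lower Bounds

### 4.1. A Restricted Game

We analyze a game in which the learner's information is explicit, and then show that it nearly coincides with the real one. Inputs are drawn without replacement, and every block starts *hidden*. After the calls of round $t$ are submitted, three things happen.

1. In each hidden block we reveal $\xi_t$, both sets $A_t$, and both libraries $\mathcal Z_t$.
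2. Some blocks are *opened*, which reveals all their data. The rule for opening, given in Section 4.3, depends only on the past and the newly revealed $\xi_t$'s.
3. Each call is answered by the oracle's rule, restricted to descriptions with no piece of depth greater than $t$ in a block that remains hidden.

The answers are thus determined by revealed data. Let $\mathcal G_t$ be the history when the calls of round $t$ are submitted, including the learner's coins and all revealed data. Let $\mathcal G_{r+1}$ be the history when the policy is output.

Consider a chain in a block that is hidden at time $\mathcal G_t$. Let $\nu$ be the prior law of $f(x)$ given $x\in A_{t-1}$ and the $\xi$'s. For $x\in A_{t-1}$ define
$$\Lambda_x(v)=\begin{cases}v/c_{t-1}&\text{if the chain's arm was pulled at $x$ and paid 1,}\\(1-v)/(1-c_{t-1})&\text{if it was pulled at $x$ and paid 0,}\\1&\text{otherwise.}\end{cases}$$
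Each possible value $v$ has $\nu(v)\ge\rho$ and $\Lambda_x(v)\ge1/3$.

**Lemma 1** *Given $\mathcal G_t$, the unrevealed $\xi$'s and libraries of the hidden blocks have their joint prior law. Given these as well, the values $f(x)$, over all chains of hidden blocks and all $x\in A_{t-1}$, are independent with laws $\Lambda_x(v)\nu(v)$.*

**Proof:** Under the prior, given the revealed data and the $\xi$'s, these values are independent with laws $\nu$ and are independent of the libraries. The history depends on unrevealed data only through the payoffs. No input repeats, so its likelihood is proportional to the product of the factors $\Lambda_x(f(x))$. By Equation 2, each factor has $\nu$-mean 1 whatever the $\xi$'s are. Both claims follow from Bayes' rule. □

### 4.2. One Call and One Chain

We need an elementary anti-concentration bound.

**Lemma 2** *Let $0<\gamma\le1/2$, and let the $z_x$ be independent Bernoulli variables with a common mean $\gamma'\in\{\gamma,1-\gamma\}$. For every real vector $u$,*
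$$\Pr\Big(\sum_xu_x(z_x-\gamma')\ge\frac{\gamma\|u\|_2}{12}\Big)\ge\frac\gamma{64}.$$

**Proof:** We may assume $\|u\|_2=1$. Call the sum $Y$ and put $v=\gamma(1-\gamma)\ge\gamma/2$. Then $EY^2=v$ and $EY^4\le3v^2+v\le2v$. Hölder's inequality gives $E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}\ge v/\sqrt2$. Since $EY=0$, we get $EY_+\ge v/(2\sqrt2)$. The Paley–Zygmund inequality now gives $\Pr(Y\ge v/(4\sqrt2))\ge v/32$. □

Fix $t\le r$, a call $w$ of round $t$, and a chain in a block hidden at time $\mathcal G_t$. Drop the subscript $t$ from $\gamma,M,K,s,N$.

The *head* $F$ consists of the $s$ points of $A_{t-1}$ with largest $|w_x|$, or of all its points if there are fewer. The *tail* is $T=A_{t-1}\setminus F$. Define
$$\sigma^2=\sum_{x\in T}w_x^2,\qquad\psi(v)=\sum_{x\in T}w_x\Lambda_x(v).$$
The function $\psi$ is affine, and we write $S$ for its slope. All these quantities are determined by $\mathcal G_t$. When $S\ne0$, the root of $\psi$ plays the role of the threshold that the call tests.

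Write $w(U)=\sum_{x\in U}w_x$. For $U\in\{A_t,B_t\}$, let
$$\mathrm{best}(U)=\max_{z\in\mathcal Z_t}\sum_{x\in U}w_xz(x),$$
and let $P_U$ be the mean of $w(T\cap U)$ given $\mathcal G_t$ and the $\xi$'s. By Lemma 1 and Equation 2,
$$P_{A_t}=\lambda_t\psi(c_t),\qquad P_{B_t}=(1-\lambda_t)\psi(a_t).\tag{3}$$
Call the chain *close* if $|\psi(c_t)|<8\omega_{t+1}|S|$. Put $\Gamma=4\omega_{t+1}|S|$ if it is close, and $\Gamma=0$ otherwise.

**Lemma 3** *Given $\mathcal G_t$ and the $\xi$'s, the following hold with probability at least $1-\eta$.*

*(a) Every piece $g$ of the chain with depth greater than $t$ satisfies*
$$\sum_{x\in A_t}w_xg(x)\le\mathrm{best}(A_t)+\max\{0,\ \Gamma-64K\sigma\}.$$

*(b) For both $U\in\{A_t,B_t\}$,*
$$\mathrm{best}(U)\ge P_U/2-2K\sigma,\qquad\mathrm{best}(U)-w(U)\ge-P_U/2-2K\sigma.$$

**Proof:** We compare both the deeper pieces and the library with the benchmark
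$$V_U=\sum_{x\in F\cap U}(w_x)_++\max\{\gamma P_U,(1-\gamma)P_U\}.$$

*Step 1: the mean of a deeper piece.* Fix a piece $g$ of depth $t'>t$. By Lemma 1, the pairs $(f(x),g(x))$ are independent over $x\in A_{t-1}$. Given $f(x)=v$, the bit $g(x)$ has a mean $\phi(v)\in\{0,1,\gamma_{t'},1-\gamma_{t'}\}$ that does not depend on $x$.

If $\phi$ is identically 0 or identically 1 on the values belonging to $A_t$, then (a) holds because $\mathcal Z_t$ contains the constants. From now on we consider only the other pieces. For them, $u:=E_\nu(\phi\mid A_t)$ and $\mu:=\min\{u,1-u\}$ satisfy $\mu\ge\rho\gamma_{t+1}=3\gamma$. Likewise, since $\Lambda_x\ge1/3$,
$$\Pr(x\in A_t,\ g(x)=y)\ge\gamma\qquad\text{for }y=0,1.\tag{4}$$

Write $P=P_{A_t}$. Since $\psi(v)=\psi(c_t)+S(v-c_t)$,
$$E\sum_{x\in T\cap A_t}w_xg(x)=uP+\lambda_tS\,E_\nu\big(\phi(v)(v-c_t)\mid A_t\big).$$
By Equation 2, replacing $\phi$ with $1-\phi$ only changes the sign of the last expectation. Its absolute value is therefore at most $4\omega_{t+1}\mu$. Also,
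$$\max\{\gamma P,(1-\gamma)P\}-uP\ge(\mu-\gamma)|P|\ge\mu|P|/2.$$
So the mean tail score of $g$ exceeds $\max\{\gamma P,(1-\gamma)P\}$ by at most
$$\mu\lambda_t\big(4\omega_{t+1}|S|-|\psi(c_t)|/2\big)\le\Gamma.$$

*Step 2: concentration.* Apply Hoeffding's inequality to at most $M+2$ tail sums. Except with probability $2(M+2)e^{-2K^2}$, we have $|w(T\cap U)-P_U|\le K\sigma$ for both $U$, and every $g$ satisfies
$$\sum_{x\in A_t}w_xg(x)\le V_{A_t}+\Gamma+K\sigma-\mathrm{err}(g).\tag{5}$$
Here $\mathrm{err}(g)$ is the sum of $|w_x|$ over those $x\in F\cap A_t$ with $g(x)\ne[w_x>0]$.

*Step 3: the library.* Condition on the chain and fix $U$. Choose $\gamma'\in\{\gamma,1-\gamma\}$ attaining the maximum in $V_U$. The library contains $N$ independent random functions with mean $\gamma'$.

Each agrees with $[w_x>0]$ on $F\cap U$ with probability at least $\gamma^s$. Independently, by Lemma 2, its score on $T\cap U$ is at least $\gamma'w(T\cap U)$ with probability at least $\gamma/64$. By the choice of $N$, some function does both except with probability $e^{-K^2}$. Then
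$$\mathrm{best}(U)\ge V_U-K\sigma.\tag{6}$$
This gives (b), because
$$V_U\ge\sum_{x\in F\cap U}(w_x)_++P_U/2,\qquad w(U)\le\sum_{x\in F\cap U}(w_x)_++P_U+K\sigma.$$

*Step 4: an extra margin.* To deduce (a) from Equations 5 and 6, we need to gain a further $66K\sigma$ in one of them. We may assume $\sigma>0$.

Suppose first that some tail weight has $w_x^2>\sigma^2/(48s)$. Then so do all $s$ head weights. By Equation 4 and Hoeffding's inequality, every $g$ errs on at least $\gamma s/2$ points of $F\cap A_t$, except with probability $Me^{-\gamma^2s/2}\le Me^{-K^2}$. In that case
$$\mathrm{err}(g)\ge\gamma\sigma\sqrt s/14\ge66K\sigma.$$

Suppose instead that all tail weights have $w_x^2\le\sigma^2/(48s)$. Each tail point lies in $A_t$ with probability at least $1/12$. Hoeffding's inequality gives $\sum_{x\in T\cap A_t}w_x^2\ge\sigma^2/24$, except with probability $e^{-s/6}\le e^{-K^2}$. We can then greedily divide $T\cap A_t$ into $s$ groups with squared norms in $[\sigma^2/(48s),\sigma^2/(24s)]$, and a remainder.

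In Step 3 for $U=A_t$, apply Lemma 2 separately to these $s+1$ sets. With probability at least $\gamma^s(\gamma/64)^{s+1}$, a random function is correct on the head and has tail score at least
$$\gamma'w(T\cap A_t)+\gamma\sigma\sqrt s/84\ \ge\ \gamma'w(T\cap A_t)+66K\sigma.$$
The choice of $N$ still bounds the failure probability by $e^{-K^2}$, and Equation 6 improves by $66K\sigma$.

In either case, the total failure probability is at most $3(M+2)e^{-K^2}\le\eta$. □

### 4.3. One Call and Many Chains

A call can be close on many chains. We now show that only a few of them can matter.

Call a chain *strong* for $w$ if $\omega_t|S|>64K\sigma$. Then $S\ne0$, and we write $\psi(v)=S(v-\theta)$. A strong chain is a *candidate* if
$$c_{t-1}+\omega_t/2\le\theta\le c_{t-1}+5\omega_t/2.$$
The *strength* of a block containing a candidate is the largest $|S|$ among its candidates. These notions are determined by $\mathcal G_t$.

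The opening rule for round $t$ has two parts.

- For each call, list the hidden blocks containing candidates in decreasing order of strength. Scan the list until $b$ blocks with $\xi_t=3$ have been seen or the list ends. Open each scanned block that has a close candidate.
- Open every hidden block with $\xi_t=3$.

All lists are formed before any block is opened in that round.

**Lemma 4** *Under Equation 1, at least $n/2$ blocks remain hidden after round $r$ with probability at least $3/4$.*

**Proof:** By Lemma 1, the $\xi_t$'s of the hidden blocks are independent and have their prior law given $\mathcal G_t$. A scan therefore visits at most $b/\beta$ blocks in expectation.

A candidate is close only if $|c_t-\theta|<8\omega_t/q$. This confines $\xi_t$ to an interval of length $16/q$ that does not contain 3. Whether a block is scanned depends only on earlier blocks in the list. Each scanned block thus has a close candidate with conditional probability at most $32/q$.

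The expected number of opened blocks is consequently at most
$$r\beta n+\frac{32bQ}{\beta q}\le\frac n{16}+\frac n{16}.$$
Markov's inequality completes the proof. □

**Lemma 5** *Fix a call of round $t$. Suppose the conclusions of Lemma 3 hold for all chains in blocks hidden at time $\mathcal G_t$. Then the restricted answer is the real oracle's answer.*

**Proof:** Let a description $h$ use a piece $g$ of depth greater than $t$ in a block that remains hidden. We construct a description with at least the same score and strictly smaller cost. This shows that the real oracle does not choose $h$.

The piece $g$ is constant on each of $B_1,\dots,B_t$. Replace its values on $A_t$ with those of the best member of $\mathcal Z_t$. The result is a piece of depth $t$, so the cost falls by at least $2\cdot3^t$. If the chain of $g$ is not strong or not close, then $\Gamma\le64K\sigma$. In that case Lemma 3(a) shows that the score does not fall, and we are done.

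Otherwise the score falls by at most $4\omega_{t+1}|S|$. The block remains hidden, so $\xi_t\in[1,2]$. Since $|c_t-\theta|<8\omega_t/q\le\omega_t/2$, the chain is a close candidate. Its block was not opened, so the scan stopped before reaching it.

There are therefore $b$ other blocks with $\xi_t=3$ and strength at least $|S|$. The description $h$ has at most $b-1$ other pieces, so on one of these blocks it uses only its constant background. Take a strongest candidate of that block and mark its quantities with primes. Then $|S'|\ge|S|$, and
$$\lambda_t'=1/4,\qquad c_t'-\theta'\ge\omega_t/2,\qquad\theta'-a_t'\ge3\omega_t/2.$$
By Equation 3, its two numbers $P'_U$ have opposite signs and absolute values at least $\omega_t|S'|/8$.

If the background is 0 on this block, choose the set $U$ with $P'_U>0$. If it is 1, choose the set with $P'_U<0$. Overwrite the constant on $U$ with the best library member. This adds a piece of cost $3^t$. By Lemma 3(b), it raises the score by at least
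$$\frac{\omega_t|S'|}{16}-2K\sigma'\ \ge\ \frac{\omega_t|S'|}{32}\ \ge\ 4\omega_{t+1}|S|,$$
where we used that the chain is strong and that $q\ge128$. The two changes together lower the cost without lowering the score. □

### 4.4. Completing the Bounds

**Proof of Theorem 1:** Suppose Equation 1 holds, and let $W\to\infty$. Sampling without replacement changes probabilities by at most $m^2/(nW)=o(1)$. There are at most $2nQ$ pairs of a call and a chain, so Lemma 3 fails for some pair with probability at most $2nQ\eta\le1/16$. By Lemma 5 and induction on rounds, the real and restricted games can be coupled to agree with probability at least $15/16-o(1)$.

In the restricted game, call a point *contested* if it lies in both sets $A_r$ of its block and was never drawn as an input. Given the $\xi$'s, points lie in both sets independently with probability at least $16^{-r}$. So, with probability $1-o(1)$, every block has at least $16^{-r}W/2$ contested points.

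Condition on $\mathcal G_{r+1}$, which fixes the policy. At contested points of hidden blocks, Lemma 1 makes the two arms' payoff probabilities independent and uniform on $c_r\pm\omega_{r+1}$. All other arms pay $a_*\le c_r-\omega_{r+1}$. At each such point, independently, the policy therefore loses at least $2\omega_{r+1}$ with probability at least $1/4$. With probability $1-o(1)$, it does so on at least an eighth of these points.

Combining these facts with Lemma 4, the loss in the real game is at least
$$\frac12\cdot\frac{16^{-r}}2\cdot\frac18\cdot2\omega_{r+1}=\frac1{320\,\ell\,(16q)^r}\ge2\epsilon$$
with probability at least $11/16-o(1)$. This exceeds $1/2$ for large $W$. By averaging, some fixed instance, class and tie-breaking rule violate Definition 1. □

**Proof of Theorem 2:** Use the payoffs and class of Section 3 with the construction parameter $r$ set to 0. No random $\xi$'s or random library functions are needed. Now $\ell=\lfloor L/2\rfloor$, $n\ge kL/9$ and $\omega_1=1/(20\ell)$. Each chain has the two equally likely values $c_0\pm\omega_1$, and a description contains at most one piece.

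Suppose $Q\le n/2$, and fix the learner's coins and inputs. Also fix a possible sequence of payoffs and answer descriptions. The resulting policy depends only on the chains in the at most $n/2$ blocks whose pieces are named. At every point of the other blocks it loses at least $2\omega_1$ with probability at least $1/4$, independently. By Hoeffding's inequality, its loss is at least $\omega_1/8\ge1/(80L)$ except with probability $e^{-\Omega(W)}$.

The number of possible sequences does not depend on $W$. A union bound shows that the reduction fails with probability $1-o(1)$. Hence $Q>n/2\ge kL/18$. □

## 5. Reduction to Classification

We now prove Theorem 3. All arms are processed in parallel, and the final policy is greedy with respect to their estimates. Fix an arm with payoff function $f$, and a tolerance $\tau$ to be chosen below.

### 5.1. Threshold Calls

To make a *call at $\theta\in[0,1]$*, generate each example by pulling the arm. Keep the payoff as the label with probability $1/2$, and otherwise use an independent Bernoulli$(1-\theta)$ label. The label has mean $(1+f(x)-\theta)/2$. Thus $[f>\theta]\in H$ is a Bayes classifier, and the excess error of any $h$ is
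$$E\Big(|f-\theta|\cdot\big[h\ne[f>\theta]\big]\Big).$$
If $\theta$ is at distance at least $\zeta$ from every value of $f$, running the learner with accuracy $\tau\zeta$ gives a classifier $h_\theta$ that differs from $[f>\theta]$ on mass at most $\tau$. For $\theta\notin[0,1)$ we use the appropriate constant and make no call.

For an interval $I=(\theta,\theta']$, put $m_I=\Pr(f\in I)$ and $R_I=\{h_\theta=1,\ h_{\theta'}=0\}$. From one fresh sample, estimate $\Pr(R_I)$ and $E(f;R_I)$ to within $\tau$. These estimates are within $3\tau$ of $m_I$ and $E(f;f\in I)$, respectively.

Declare $I$ *occupied* if the first estimate exceeds $3\tau$. In that case let $\hat Z_I\in[0,1]$ be the second estimate divided by the first. An occupied interval contains a value of $f$ and satisfies
$$\big|E(f-\hat Z_I;\ f\in I)\big|\le6\tau.\tag{7}$$
An unoccupied interval has $m_I\le6\tau$.

Both algorithms below randomize their thresholds over intervals of inverse-polynomial length. An inverse-polynomial $\zeta$ therefore separates all thresholds from all values with probability at least $1-\delta/2$. Polynomially many trials make all calls and estimates succeed, except with further probability $\delta/2$. We assume these events below. If they fail, an algorithm simply stops before exceeding its call budget.

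### 5.2. Few Rounds

Let $p=\lceil(2/(L\epsilon))^{1/r}\rceil$. Let $r'\le r$ be the least integer such that $\Delta:=1/(Lp^{r'})\le\epsilon/2$. Then $\Delta>\epsilon/(2p)$.

**Algorithm 1** RefineGrid

1. Draw $u$ uniformly from $(0,\Delta)$. Make the intervals $(j/L-u,\ (j+1)/L-u]$ live, for $j=0,\dots,L$.
2. In each of $r'$ rounds, cut every live interval into $p$ equal parts and call at all their endpoints. The occupied parts become the new live intervals.
3. On input $x$, predict the left endpoint of the first live $I$ with $x\in R_I$, or 0 if there is none.

**Proof of Theorem 3(a):** At most $L$ disjoint intervals are occupied. So $Q_1=r(L+1)(p+1)$ bounds both the number of calls per arm and the number of discarded parts.

Outside a set of mass $7\tau Q_1$, every classifier is correct and $f(x)$ lies in a final live interval. There we have $0\le f(x)-\hat f(x)\le\Delta$. The greedy policy thus loses at most $\Delta+7k\tau Q_1$, which is at most $\epsilon$ for $\tau=\epsilon/(14kQ_1)$. Finally, $kQ_1=O(rkL(L\epsilon)^{-1/r})$. □

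### 5.3. Enough Rounds

**Algorithm 2** SplitAtMeans

1. Start with the single active interval $(-1,1]$.
2. In each of $L-1$ rounds, process every active $I$. Call at $\theta=\hat Z_I+u$, with a fresh $u$ uniform on $[0,\tau]$. If $\theta$ cuts $I$ into two occupied intervals, replace $I$ with these two active intervals. Otherwise retire $I$.
3. Route an input down the resulting tree using the classifiers, and predict $\hat Z_I$ at the leaf $I$.

**Proof of Theorem 3(b):** The leaves are disjoint and occupied, so there are at most $L$ of them. The tree has at most $2L-1$ nodes, each causing at most one call. When $L=2$, only the root causes a call.

If $I$ is retired, one side of $\theta$ within $I$ has mass at most $6\tau$. Since $|f-\theta|\le2$, Equation 7 gives
$$E(|f-\theta|;\ f\in I)\le\big|E(f-\theta;\ f\in I)\big|+24\tau\le31\tau.$$
Predicting $\hat Z_I$ therefore contributes error at most $32\tau$.

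If $I$ is still active at the end, its path from the root has $L-1$ occupied siblings, disjoint from each other and from $I$. So $I$ contains exactly one value of $f$, and Equation 7 bounds its contribution by $6\tau$.

Misrouted inputs have mass at most $L\tau$. Hence $E|\hat f-f|\le33L\tau$, and $\tau=\epsilon/(33kL)$ makes the greedy policy $\epsilon$-optimal. □

## 6. Conclusion

We determined the number of classification calls needed for associative bandits with $L$ payoff values, for each fixed number of rounds and sufficiently small $L\epsilon$. The three calls per arm of Strehl et al. can be reduced to one, but their combination of a single round and a constant number of calls does not extend to three values. In general, the number of calls can be independent of $\epsilon$ exactly when at least $L-1$ rounds are available.

The lower bounds concern reductions that see the hypothesis class only through a classifier. They do not bound the running time of an algorithm designed for a particular class. Our upper and lower bounds also differ by a factor $2^{O(r)}$, so the exact trade-off remains open when $r$ grows with $1/\epsilon$.
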